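\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\dv}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\qed}{\hfill\ensuremath{\Box}}

\begin{document}

\title{Compute-and-Forward on a Multiaccess Relay Channel:
A Short Proof by Arithmetic Progressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the real Gaussian multiaccess channel with two users, a half-duplex
relay, and fixed gains known to all nodes. El Soussi, Zaidi and Vandendorpe
established two achievable symmetric rates for this model, one in which the
relay computes an integer combination and one in which it compresses its
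observation. We give a short, self-contained proof of both. The codebook is a
random arithmetic progression on a torus, and each user transmits a term that
falls in a Euclidean ball. One variance computation takes care of shaping and
quantization, and one union bound takes care of all the decoding. The proof needs
no good lattices, finite fields or typical sequences, and it quotes no coding
theorem. It yields deterministic codes with vanishing average error probability
in which every codeword meets its power constraint.
\end{abstract}

\section{Introduction}\label{secI}

\IEEEPARstart{N}{etwork} coding \cite{ACLY00} lets a relay forward a function of
several messages. On a wireless link the channel itself forms a linear
combination of the transmitted signals, and the compute-and-forward strategy of
Nazer and Gastpar \cite{NG11} turns this into an integer combination of the
messages. El Soussi, Zaidi and Vandendorpe \cite{SZV12} applied the strategy to
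the multiaccess relay channel. In their first scheme the relay and the
destination each compute one combination. In their second scheme the relay
compresses its observation and the destination computes both. The two resulting
rates, Propositions 1 and 2 of \cite{SZV12}, are the main results of that paper.

The proofs in \cite{SZV12} are short only because of what they import. They use
nested lattices that are good for shaping and for coding \cite{EZ04}, a bound on
the density of the effective noise by a Gaussian density \cite{NG11}, and
Wyner--Ziv compression \cite{WZ76}. Later work has lightened these foundations.
Ordentlich and Erez \cite{OE16} dispense with covering goodness and with the
density bound. They prove that a Construction~A ensemble is good for quantization
and for coding, and that dithers on its Voronoi cells have well-behaved norms. For
the point-to-point channel, Qi, Feng and Huang \cite{QFH17} simplify the
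nested-lattice proof further, and Campello, Dadush and Ling \cite{CDL19} replace
the shaping lattice by discrete Gaussian sampling from an AWGN-good lattice.

A second line of work starts from nested linear codes over finite fields
\cite{PP13}. Lim \textit{et al.} \cite{LFPNG18} recover the Gaussian computation
rate in this way, by having each encoder search for a typical codeword. The
selected words depend on the shared code, which calls for a special Markov lemma,
and a quantization argument then leads to real inputs; see also \cite{PLFNG21}.
On the compression side, Song and Devroye \cite{SD11} obtain the
compress-and-forward rate of the one-user Gaussian relay channel from the lattice
Wyner--Ziv construction of \cite{ZSE02}.

\subsection{Contributions}

We prove both propositions of \cite{SZV12}, with the same rates and for the same
model, from two lemmas of a few lines each. The code consists of the points
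$\dv u+m\bt$ of a torus, where $\dv u$ and $\bt$ are uniformly random and $m$ is
an integer. A message is a residue class of $m$. The proof is shorter than the
routes described above for three reasons.

\begin{enumerate}
\item The codewords are exactly uniform and pairwise independent on a continuous
space. There is no field size to tune and no discretization error. Every rate
comes from the ratio of the volumes of two balls.

\item A term selected in a ball is nearly uniform on that ball and nearly
independent of $\bt$ (Lemma~\ref{lem-select}). This one fact does the work of
quantization goodness, of the analysis of Voronoi dithers, and of the Markov
lemma. Applied at the relay, it also supplies the quantizer.

\item An integer combination of indices is a single integer in a known interval,
so a union bound decodes it (Lemma~\ref{lem-decode}). The same bound undoes the
relay's binning.
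\end{enumerate}

The individual ideas are not new. Dithering and MMSE scaling come from
\cite{EZ04,NG11}, and the two relaying strategies are those of \cite{SZV12}. The
closest earlier work is \cite{PP13,LFPNG18}, from which we take the search for a
suitable word among many candidates of a shared linear code. Averaging over the
multiples of one vector is classical in the geometry of numbers
\cite[Ch.~VI]{C59}, and it is the one-generator case of Loeliger's ensemble
\cite{L97}. A cubic period that grows with the dimension appears in \cite{OE16}.
Lemma~\ref{lem-select} uses the second-moment argument of the leftover hash lemma
\cite{ILL89} in the manner of the likelihood encoder \cite{SCP16}, and its role
resembles that of the sampling lemma in \cite{CDL19}. Our contribution is to
combine these ideas on a continuous torus with integer indices, where the
technical steps of the earlier proofs are no longer needed.

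Like the two propositions themselves, our results concern achievable rates. We
make no claim about error exponents, decoding complexity, or the numerical
optimization algorithms of \cite{SZV12}.

\subsection{Outline and Notation}

Section~\ref{secII} contains the two lemmas and the channel model.
Section~\ref{secIII} states and proves the two propositions, and
Section~\ref{secIV} concludes.

Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_1$ is
the sum of absolute values. Logarithms are binary, and
$\log^+x=\max\{\log x,0\}$. We write $d(X,Y)$ for the total variation distance
$\sup_{\mc A}|\Pr(X\in\mc A)-\Pr(Y\in\mc A)|$. It obeys the triangle inequality
and does not increase when one function is applied to both arguments. Limits are
taken as $n\to\infty$, with powers, gains, rates and coefficients fixed.

\section{Preliminaries and System Model}\label{secII}

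\subsection{Preliminaries on Progressions}

We identify the torus $\T=\mathbb{R}^n/n\mathbb{Z}^n$ with the cube
$[-n/2,n/2)^n$. The representative of $\dv x\in\mathbb{R}^n$ in this cube is
$[\dv x]$, and $\dv x\equiv\dv y$ means $[\dv x]=[\dv y]$. For fixed $s>0$ let
\[
\mc B(s)=\{\dv x\in\mathbb{R}^n:\|\dv x\|^2\le ns\},\qquad
\mu(s)=\mathrm{Vol}(\mc B(s))/n^n .
\]
We always take $n>4s$. The ball then lies inside the cube, and $\mu(s)$ is the
probability that a uniform point of $\T$ falls in it. We have
\begin{equation}\label{eq-vol}
\mu(s)\le(4s/n)^{n/2}\to0,\qquad \mu(s)/\mu(s')=(s/s')^{n/2}.
\end{equation}
A sequence of random vectors $\dv e\in\mathbb{R}^n$ has \emph{power} $\sigma^2$
if $\|\dv e\|^2/n\to\sigma^2$ in probability. A white Gaussian vector of variance
$N$ has power $N$. By \eqref{eq-vol}, a uniform point of $\mc B(s)$ has power $s$.

Throughout, the \emph{step} $\bt$ is uniform on $\T$. We use three properties.
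\begin{enumerate}
\item[(P1)] For $\dv x\in\mathbb{R}^n$ and a nonzero integer $j$, the point
$[\dv x+j\bt]$ is uniform on $\T$. Indeed, in each coordinate, translation and
multiplication by $j$ preserve the uniform law on a circle.

\item[(P2)] If $\dv u$ is uniform on $\T$ and independent of $\bt$, the points
$[\dv u+j\bt]$, $j\in\mathbb{Z}$, are uniform and pairwise independent. Indeed,
each is uniform and independent of $\bt$, and any other is obtained from it by
adding a nonzero multiple of $\bt$, so (P1) applies.

\item[(P3)] If finitely many independent vectors $\dv v_i$ are rotationally
invariant and have powers $s_i>0$, then $\sum_ic_i\dv v_i$ has power
$\sum_ic_i^2s_i$. Indeed, the squared cosine of the angle between two of them has
mean $1/n$, so $\dv v_i^T\dv v_j/n\to0$ in probability for $i\ne j$.
\end{enumerate}

\textit{Selection rule.} We are given $s>0$, a dither $\dv u\in\T$, and a fixed
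set $\mc J$ of integers of cardinality
\[
K(s)=\lceil n/\mu(s)\rceil\le 2n/\mu(s).
\]
Call $j\in\mc J$ a \emph{hit} if $[\dv u+j\bt]\in\mc B(s)$. Using fresh
randomness, choose a hit $m$ uniformly, and output $m$ and $\dv v=[\dv u+m\bt]$.
If there is no hit, the rule \emph{fails} and outputs $m=\min\mc J$ and
$\dv v=\dv 0$. In either case $\dv v\in\mc B(s)$.

\begin{lemma}\label{lem-select}
Let $S$ be a collection of random variables that includes $\bt$. Let $\dv u$ be
uniform on $\T$ and $\dv v^*$ uniform on $\mc B(s)$, each independent of $S$. Then
the selection rule fails with probability at most $n^{-1/2}$, and
\[
d\big((S,\dv v),(S,\dv v^*)\big)\le n^{-1/2}.
\]
\end{lemma}

\textbf{Proof:} Let $H$ be the number of hits. By (P2), its mean is
$\lambda=K(s)\mu(s)\ge n$ and its variance is at most $\lambda$. Hence
$\Pr(H=0)\le\E|1-H/\lambda|\le n^{-1/2}$.

Let $f$ be the indicator of a measurable set, and put $\bxi_j=[\dv u+j\bt]$. The
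rule chooses uniformly among the $H$ hits, and each $\bxi_j$ is uniform on $\T$
and independent of $S$. Therefore
\[
\E[Hf(S,\dv v)]=\sum_{j\in\mc J}\E\big[1\{\bxi_j\in\mc B(s)\}f(S,\bxi_j)\big]
=\lambda\,\E f(S,\dv v^*).
\]
It follows that
$|\E f(S,\dv v)-\E f(S,\dv v^*)|=|\E[(1-H/\lambda)f(S,\dv v)]|\le n^{-1/2}$. \qed

\medskip

\textit{Decoding rule.} We are given $s>0$, an observation $\dv y$, and a list
$\mc L$ of integers. If exactly one $\ell\in\mc L$ satisfies
$[\dv y-\ell\bt]\in\mc B(s)$, output $\ell$ and $[\dv y-\ell\bt]$. Otherwise
output zeros.

We call $\dv e$ an \emph{effective noise of power $\sigma^2$} if
$d((\bt,\dv e),(\bt,\dv e^*))\to0$ for some $\dv e^*$ that is independent of $\bt$
and has power $\sigma^2$.

\begin{lemma}\label{lem-decode}
Let $\dv e$ be an effective noise of power $\sigma^2<s$. Let $\mc L$ be an
arithmetic progression of integers whose length $L$ and common difference
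$\kappa\ge1$ are nonrandom, with $L\mu(s)\to0$. Suppose that, with probability
tending to one, $\ell\in\mc L$ and $\dv y\equiv\ell\bt+\dv e$. Then the decoding
rule outputs $(\ell,\dv e)$ with probability tending to one. The integer $\ell$
and the first term of $\mc L$ may depend on $(\bt,\dv e)$ in any way.
\end{lemma}

\textbf{Proof:} When $\ell\in\mc L$ and $\dv y\equiv\ell\bt+\dv e$, the output is
correct unless
\[
\dv e\notin\mc B(s)\qquad\text{or}\qquad
[\dv e+j\kappa\bt]\in\mc B(s)\ \text{ for some integer $j$ with } 0<|j|<L .
\]
This event involves only $(\bt,\dv e)$, so replacing $\dv e$ by $\dv e^*$ changes
its probability by $o(1)$. After the replacement, (P1) and the union bound show
that its probability is at most $\Pr(\dv e^*\notin\mc B(s))+2L\mu(s)\to0$. \qed

\subsection{System Model}

The model is that of \cite{SZV12}. Transmitters $A$ and $B$ hold independent
messages $W_a$ and $W_b$, each uniform on $\{0,\dots,M-1\}$ with
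$M=\lceil2^{2nR}\rceil$. There are two periods of $n$ channel uses. In the first,
the relay and the destination observe
\[
\dv y_r=h_{ar}\dv x_a+h_{br}\dv x_b+\dv z_r,\qquad
\dv y_d=h_{ad}\dv x_a+h_{bd}\dv x_b+\dv z_d .
\]
In the second, the relay sends a function $\tilde{\dv x}_r$ of $\dv y_r$, and the
destination observes $\tilde{\dv y}_d=h_{rd}\tilde{\dv x}_r+\tilde{\dv z}_d$. The
gains are real, fixed and known to all nodes. The noises are independent white
Gaussian vectors of variance $N>0$.

The energies of $\dv x_a$, $\dv x_b$ and $\tilde{\dv x}_r$ are limited to $nP_a$,
$nP_b$ and $nP_r$. We meet these limits for every codeword, and hence also on
average. A symmetric rate is \emph{achievable} if, for every smaller $R>0$, there
are codes for which the probability that the destination fails to recover
$(W_a,W_b)$ tends to zero. Maxima over parameters may thus be read as suprema.

Fix a reference power $P>0$. A vector
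$\boldsymbol{\beta}=[\beta_a,\beta_b,\beta_r]^T$ is \emph{feasible} if
$\beta_i^2P\le P_i$ for $i=a,b,r$. Put
\[
\dv g_r=[\beta_ah_{ar},\ \beta_bh_{br}]^T,\qquad
\dv g_d=[\beta_ah_{ad},\ \beta_bh_{bd}]^T .
\]
For $\dv g,\dv t\in\mathbb{R}^2$ define
\[
q(\dv g,\dv t)=\|\dv t\|^2-\frac{P(\dv g^T\dv t)^2}{N+P\|\dv g\|^2}.
\]
Minimizing a quadratic in $\alpha$ gives
\begin{equation}\label{eq-mmse}
\min_{\alpha\in\mathbb{R}}\big\{P\|\alpha\dv g-\dv t\|^2+\alpha^2N\big\}
=P\,q(\dv g,\dv t).
\end{equation}
In particular, $q(\dv g,\dv t)>0$ for $\dv t\ne\dv 0$.

\section{Network Coding Strategies}\label{secIII}

The two strategies share the users' encoders and the procedure that computes an
equation. They differ in the integer whose residue the relay forwards. In the
first it is a combination of the users' indices, and in the second it is the
index of a quantized observation.

\subsection{Compute-and-Forward at the Relay}

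\begin{proposition}[{\cite[Proposition 1]{SZV12}}]\label{prop1}
For all real channel gains, the symmetric rate
\[
R^{\mathrm{CoF}}_{\mathrm{sym}}=\max\ \frac14\min\left\{
\log^+\frac1{q(\dv g_d,\dv t)},\ \log^+\frac1{q(\dv g_r,\dv k)},\
\log\Big(1+\frac{Ph_{rd}^2\beta_r^2}{N}\Big)\right\}
\]
is achievable. The maximum is over feasible $\boldsymbol{\beta}$ and over
$\dv k,\dv t\in\mathbb{Z}^2$ with $|\det(\dv k,\dv t)|\ge1$.
\end{proposition}

\textbf{Proof:} Fix $\boldsymbol{\beta}$, $\dv k=[k_a,k_b]^T$,
$\dv t=[t_a,t_b]^T$, and a rate $R>0$ below the value that they give. Set
\[
Q=1+|\det(\dv k,\dv t)|\,M .
\]
Then $Q=O(2^{2nR})$, and $Q$ is coprime to $\det(\dv k,\dv t)$. We analyze a
random code for fixed messages in $\{0,\dots,Q-1\}$. None of the bounds depends on
the messages.

\textit{Encoding:} Draw $\bt,\dv u_a,\dv u_b$ independently and uniformly from
$\T$. For $i=a,b$, user $i$ applies the selection rule with the ball $\mc B(P)$,
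the dither $\dv u_i$, and the set
\[
\mc J_i=\{W_i+Qj:\ 0\le j<K(P)\}.
\]
It obtains $(m_i,\dv v_i)$ and sends $\dv x_i=\beta_i\dv v_i$, which meets its
power constraint. We have $m_i=W_i \pmod Q$ and $0\le m_i<QK(P)$. With
probability tending to one, neither selection fails, and then
$\dv v_i\equiv\dv u_i+m_i\bt$ for both users.

Apply Lemma~\ref{lem-select} to user $a$ with $S=(\bt,\dv z_r,\dv z_d)$, and then
to user $b$ with $\dv v_a$ added to $S$. The triangle inequality gives
\begin{equation}\label{eq-ideal}
d\big((\bt,\dv z_r,\dv z_d,\dv v_a,\dv v_b),\,
(\bt,\dv z_r,\dv z_d,\dv v_a^*,\dv v_b^*)\big)\le2n^{-1/2},
\end{equation}
where the five vectors on the right are independent and $\dv v_a^*,\dv v_b^*$ are
uniform on $\mc B(P)$. By (P3), any fixed linear combination of
$\dv v_a,\dv v_b,\dv z_r,\dv z_d$ is therefore an effective noise. Its power is
found by adding the powers $P,P,N,N$, weighted by the squared coefficients.

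\textit{Decoding and Rate Analysis:}

\underline{\textit{Step 1)}} We first show how one equation is computed. Suppose
that a receiver holds a vector $\dv y$ for which
$\dv e=\dv y-t_a\dv v_a-t_b\dv v_b$ is an effective noise of power $\sigma^2>0$,
and that
\begin{equation}\label{eq-comp}
R<\frac14\log\frac{P}{\sigma^2}.
\end{equation}
Choose $s>\sigma^2$ with $R<\frac14\log(P/s)$. If neither selection fails, then
\[
\dv y-t_a\dv u_a-t_b\dv u_b\equiv\ell\bt+\dv e,\qquad \ell=t_am_a+t_bm_b .
\]
The receiver applies the decoding rule to the left side. Its list consists of the
integers of absolute value at most $\|\dv t\|_1QK(P)$, and so contains $\ell$. By
\eqref{eq-vol}, the length $L$ of this list satisfies
\[
L\mu(s)=O\Big(n\,2^{2nR}\,\frac{\mu(s)}{\mu(P)}\Big)
=O\big(n\,2^{2nR}(s/P)^{n/2}\big)\to0 .
\]
By Lemma~\ref{lem-decode}, with probability tending to one the receiver finds
$\ell$. Reducing $\ell$ modulo $Q$ gives $t_aW_a+t_bW_b \pmod Q$. The same
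argument applies with $\dv k$ in place of $\dv t$.

\underline{\textit{Step 2)}} In the first period, the destination takes
$\dv y=\alpha\dv y_d$. Its effective noise is
\[
(\alpha\beta_ah_{ad}-t_a)\dv v_a+(\alpha\beta_bh_{bd}-t_b)\dv v_b+\alpha\dv z_d,
\]
which has power $P\|\alpha\dv g_d-\dv t\|^2+\alpha^2N$. By \eqref{eq-mmse}, the
best $\alpha$ makes this $Pq(\dv g_d,\dv t)$, so \eqref{eq-comp} holds. The
destination thus obtains $t_aW_a+t_bW_b\pmod Q$. Likewise, the relay obtains
$k_aW_a+k_bW_b\pmod Q$ from $\dv y_r$.

\underline{\textit{Step 3)}} In the second period, the relay sends its residue as
the message of a single user, with the same encoder, the scaling $\beta_r$, and a
fresh step and dither. Steps 1 and 2 apply with gain vector $[\beta_rh_{rd},0]^T$
and coefficient vector $[1,0]^T$, for which $1/q=1+Ph_{rd}^2\beta_r^2/N$. Those
steps used only that $Q=O(2^{2nR})$. Hence any residue modulo such a $Q$ is
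delivered with vanishing error probability provided that
\begin{equation}\label{eq-link}
R<\frac14\log\Big(1+\frac{Ph_{rd}^2\beta_r^2}{N}\Big),
\end{equation}
as we have assumed. The bound is the same for all residues, and the relay's
residue is independent of the code and the noise of this period.

\underline{\textit{Summarizing:}} With probability tending to one, the destination
knows two linear equations in $(W_a,W_b)$ modulo $Q$. Their determinant is
invertible modulo $Q$, so they determine both messages.

It remains to remove the randomness from the code. Implement each uniform choice
of a hit by a uniform variable on $[0,1]$ drawn in advance. Some realization of
these variables, the steps and the dithers has an error probability, averaged over
the messages and the noises, no larger than the ensemble mean. Every realization
meets the power constraints. \qed

\begin{remark}
The transmitted words depend on $\bt$, and so does the self-interference in
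$\dv e$. This is the obstacle to a direct union bound for a shared linear code
with shaping. It is removed by \eqref{eq-ideal}, which compares the \emph{joint}
law of the words and $\bt$ with a product law.
\end{remark}

\subsection{Compress-and-Forward at the Relay and Compute at the Destination}

Assume that $h_{rd}^2P_r>0$, so that the distortion used in \cite{SZV12} is
defined. In our notation it is
\begin{equation}\label{eq-D}
D=\frac{NV}{h_{rd}^2P_r},\qquad
V=N+Pq(\dv g_d,\dv g_r)
=N+P\|\dv g_r\|^2-\frac{P^2(\dv g_r^T\dv g_d)^2}{N+P\|\dv g_d\|^2}.
\end{equation}
Note that $V\ge N$, and hence $D>0$. For
$\ba=[\alpha_1,\alpha_2]^T\in\mathbb{R}^2$ put
\[
\sigma_D^2(\ba,\dv t)=P\|\alpha_1\dv g_d+\alpha_2\dv g_r-\dv t\|^2
+\alpha_1^2N+\alpha_2^2(N+D).
\]

\begin{proposition}[{\cite[Proposition 2]{SZV12}}]\label{prop2}
For all real channel gains with $h_{rd}^2P_r>0$, the symmetric rate
\[
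R^{\mathrm{CoD}}_{\mathrm{sym}}=\max\ \frac14\min\left\{
\log^+\frac{P}{\sigma_D^2(\ba_t,\dv t)},\
\log^+\frac{P}{\sigma_D^2(\ba_k,\dv k)}\right\}
\]
is achievable. The maximum is over feasible $\beta_a,\beta_b$, over
$\ba_t,\ba_k\in\mathbb{R}^2$, and over $\dv k,\dv t\in\mathbb{Z}^2$ with
$|\det(\dv k,\dv t)|\ge1$.
\end{proposition}

Dividing the numerator and denominator of each fraction by $N$ gives the form
printed in \cite{SZV12}.

\textbf{Proof:} Fix the parameters and a rate $R>0$ below the value that they
give. By continuity, $R$ stays below this value when $D$ is replaced by a slightly
larger $D'$. Since $V/D=h_{rd}^2P_r/N$, we can choose $s>V+D'$ and $R_0$ such that
\begin{equation}\label{eq-R0}
\frac14\log\frac{s}{D'}<R_0<\frac14\log\Big(1+\frac{h_{rd}^2P_r}{N}\Big).
\end{equation}
Let $Q_0=\lceil2^{2nR_0}\rceil$.

\textit{Encoding:} The users encode as in the proof of Proposition~\ref{prop1}.
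The relay has an independent dither $\dv u_r$, uniform on $\T$. It applies the
selection rule with the same step $\bt$, the ball $\mc B(D')$, the dither
$[\dv u_r-\dv y_r]$, and the set $\{0,\dots,K(D')-1\}$. Call the output
$(m_r,\dv d)$, and define the quantized observation
$\hat{\dv y}_r=\dv y_r+\dv d$. Unless the selection fails,
\begin{equation}\label{eq-quant}
\hat{\dv y}_r\equiv\dv u_r+m_r\bt .
\end{equation}
The relay sends the residue of $m_r$ modulo $Q_0$ as in Step 3 above, with
$\beta_r^2=P_r/P$. By \eqref{eq-link} with $R_0$ in place of $R$, and by
\eqref{eq-R0}, it arrives correctly with probability tending to one.

The vector $\dv y_r$ is a function of $S=(\bt,\dv z_r,\dv z_d,\dv v_a,\dv v_b)$,
so $[\dv u_r-\dv y_r]$ is uniform and independent of $S$. By
Lemma~\ref{lem-select}, \eqref{eq-quant} holds with probability tending to one.
By the same lemma, \eqref{eq-ideal} remains true with the bound $3n^{-1/2}$ if we
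append $\dv d$ on the left and an independent uniform point of $\mc B(D')$ on the
right. Thus any fixed linear combination of
$\dv v_a,\dv v_b,\dv z_r,\dv z_d,\dv d$ is an effective noise, with $\dv d$
contributing power $D'$.

\textit{Decoding and Rate Analysis:}

\underline{\textit{Step 1)}} The destination first recovers $\hat{\dv y}_r$. For
real $\gamma$, the vector $\dv e_0=\gamma\dv y_d-\hat{\dv y}_r$ is an effective
noise of power
\[
P\|\gamma\dv g_d-\dv g_r\|^2+\gamma^2N+N+D' .
\]
By \eqref{eq-mmse} and \eqref{eq-D}, the best $\gamma$ makes this $V+D'<s$. When
\eqref{eq-quant} holds,
\[
\gamma\dv y_d-\dv u_r\equiv m_r\bt+\dv e_0 .
\]
The residue received from the relay confines $m_r$ to a progression with common
difference $Q_0$ and length $L=\lceil K(D')/Q_0\rceil$. By \eqref{eq-vol} and
\eqref{eq-R0},
\[
L\mu(s)\le2n\,2^{-2nR_0}(s/D')^{n/2}+\mu(s)\to0 .
\]
By Lemma~\ref{lem-decode}, with probability tending to one the destination finds
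$\dv e_0$, and hence the real vector $\hat{\dv y}_r=\gamma\dv y_d-\dv e_0$.

\underline{\textit{Step 2)}} Write $\ba_t=[\alpha_{1t},\alpha_{2t}]^T$ and
consider $\dv y=\alpha_{1t}\dv y_d+\alpha_{2t}\hat{\dv y}_r$. The difference
$\dv y-t_a\dv v_a-t_b\dv v_b$ is an effective noise of power
$\sigma^2_{D'}(\ba_t,\dv t)$, so \eqref{eq-comp} holds. Step 1 of the proof of
Proposition~\ref{prop1} therefore extracts $t_aW_a+t_bW_b\pmod Q$ from $\dv y$.
In the same way, $\ba_k$ yields $k_aW_a+k_bW_b\pmod Q$.

Both error probabilities are evaluated with the true $\hat{\dv y}_r$. Adding the
probability that it is recovered incorrectly gives a total that still tends to
zero. The destination solves the two equations, and the randomness is removed from
the code as before. \qed

\begin{remark}
If $h_{rd}^2P_r=0$, one may read \eqref{eq-D} as $D=\infty$, so that a positive
rate requires $\alpha_{2t}=\alpha_{2k}=0$. The conclusion then follows from Step 2
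alone, with the relay silent.
\end{remark}

\begin{remark}
The proofs also give lattice codes, if these are wanted. Draw $\bt$ uniformly from
the grid $(n/p)\mathbb{Z}^n$ modulo $n\mathbb{Z}^n$, where the prime $p$ exceeds
all the index differences that occur, and keep the dithers continuous. Each
relevant multiple $j\bt$ is then uniform on the grid. For fixed $n$ and large $p$,
every translate of the grid has at most a fraction $(1+1/n)\mu(s)$ of its points
in $\mc B(s)$, for each of the finitely many $s$ used. In Lemma~\ref{lem-select}
the variance of $H$ is then at most $\lambda+\lambda^2/n$, so $n^{-1/2}$ becomes
$(2/n)^{1/2}$. In Lemma~\ref{lem-decode}, $2L\mu(s)$ becomes $4L\mu(s)$. Nothing
else changes. Every successfully selected word $\dv v_i$ now lies in a coset of
the lattice $\mathbb{Z}\bt+n\mathbb{Z}^n$.
\end{remark}

\section{Conclusion}\label{secIV}

We have reproved the two symmetric rates of \cite{SZV12} for the two-user Gaussian
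multiaccess channel with a half-duplex relay. The proof rests on two facts about a
random progression on a torus. A term selected in a ball is nearly uniform there
and nearly independent of the step, and a wrong index points into a ball with
probability equal to its relative volume. The first fact gives the transmitted
words and the relay's quantizer. The second gives the equations, the relay link,
and the recovery of the quantized observation from side information.

\begin{thebibliography}{99}

\bibitem{ACLY00} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network
information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.

\bibitem{NG11} B. Nazer and M. Gastpar, ``Compute-and-forward: Harnessing
interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 57,
2011.

\bibitem{SZV12} M. El Soussi, A. Zaidi, and L. Vandendorpe, ``Compute-and-forward
on a multiaccess relay channel: Coding and symmetric-rate optimization,''
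arXiv:1209.4483, 2012.

\bibitem{EZ04} U. Erez and R. Zamir, ``Achieving $\frac12\log(1+\mathrm{SNR})$ on
the AWGN channel with lattice encoding and decoding,'' \emph{IEEE Trans. Inf.
Theory}, vol. 50, 2004.

\bibitem{WZ76} A. D. Wyner and J. Ziv, ``The rate-distortion function for source
coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory},
vol. 22, 1976.

\bibitem{OE16} O. Ordentlich and U. Erez, ``A simple proof for the existence of
`good' pairs of nested lattices,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016;
arXiv:1209.5083.

\bibitem{QFH17} R. Qi, C. Feng, and Y.-C. Huang, ``A simpler proof for the
existence of capacity-achieving nested lattice codes,'' in \emph{Proc. IEEE Inf.
Theory Workshop}, 2017.

\bibitem{CDL19} A. Campello, D. Dadush, and C. Ling, ``AWGN-goodness is enough:
Capacity-achieving lattice codes based on dithered probabilistic shaping,''
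arXiv:1707.06688, 2017.

\bibitem{PP13} A. Padakandla and S. S. Pradhan, ``Computing sum of sources over an
arbitrary multiple access channel,'' arXiv:1301.5684, 2013.

\bibitem{LFPNG18} S. H. Lim, C. Feng, A. Pastore, B. Nazer, and M. Gastpar, ``A
joint typicality approach to algebraic network information theory,''
arXiv:1606.09548, 2016.

\bibitem{PLFNG21} A. Pastore, S. H. Lim, C. Feng, B. Nazer, and M. Gastpar, ``A
unified discretization approach to compute--forward: From discrete to continuous
inputs,'' arXiv:2110.00132, 2021.

\bibitem{SD11} Y. Song and N. Devroye, ``Lattice codes for the Gaussian relay
channel: Decode-and-forward and compress-and-forward,'' arXiv:1111.0084, 2011.

\bibitem{ZSE02} R. Zamir, S. Shamai, and U. Erez, ``Nested linear/lattice codes
for structured multiterminal binning,'' \emph{IEEE Trans. Inf. Theory}, vol. 48,
2002.

\bibitem{C59} J. W. S. Cassels, \emph{An Introduction to the Geometry of Numbers}.
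Springer, 1959.

\bibitem{L97} H.-A. Loeliger, ``Averaging bounds for lattices and linear codes,''
\emph{IEEE Trans. Inf. Theory}, vol. 43, 1997.

\bibitem{ILL89} R. Impagliazzo, L. A. Levin, and M. Luby, ``Pseudo-random
generation from one-way functions,'' in \emph{Proc. 21st ACM Symp. Theory of
Computing}, 1989.

\bibitem{SCP16} E. C. Song, P. Cuff, and H. V. Poor, ``The likelihood encoder for
lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.

\end{thebibliography}

\end{document}
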